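# Near-Optimal Multi-Agent Traversal of Labeled Mazes with Local Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** In multi-agent maze traversal, $n$ agents enter an unknown graph one by one through a leaf and must all reach a hidden goal, without collisions and with two-hop communication. Rau et al. achieve makespan $2(n-1)+k_g$, where $k_g$ is the time a single agent needs to find the goal. In the worst case, $k_g$ is at least linear in the number of edges $m$. We assume that agents can read the label and port numbers of the node they occupy and can exchange maps. We give a deterministic algorithm for general graphs with makespan at most $2(n-1)+\Phi^{1+o(1)}$, where
$$\Phi=\min\{m,\ m/n+\sqrt{mD}+\Delta D\},$$
$D$ is the distance to the goal and $\Delta$ is the maximum degree. The agents leave no marks and know none of these parameters. For $\Delta\ge3$ and $2+\log_{\Delta-1}m\le D\le m$, we prove a worst-case lower bound of $2(n-1)+\Omega(\Phi/\sqrt{\log\Phi})$, even with randomization and global communication. In this range, the additive term is therefore optimal up to a subpolynomial factor.

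## 1 Introduction

A group of robots in a pipe or cave system could find an exit faster than a single robot by splitting up. Three things work against this. Narrow passages admit one robot at a time, separated robots cannot talk to each other, and branches that look distinct may lead to the same place.

For one agent in an unknown labeled graph, a hidden target can be found in time nearly linear in the size of a ball around the start [2,4]. For teams, Cosson and Massoulié [5] explore trees with $N$ nodes and depth $D$ using $k$ agents in $2N/k+O(D\log^2k)$ steps, assuming unrestricted communication. Dereniowski et al. [7] explore general graphs in $O(D)$ steps with $DN^{1+\varepsilon}$ agents. These results, like those in [6,12], let arbitrarily many agents share a node.

Collisions are central to multi-agent path finding, where the graph is known. There, Yu and LaValle [14] move interchangeable agents between formations in time linear in the team size plus the distance. In unknown environments, Hsiang et al. [10] fill a grid region through a door without collisions, in time linear in its area.

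Multi-Agent Maze Traversal (MAMT) combines an unknown graph, a hidden goal and collision avoidance. It was studied on trees in [1,11]. The closest work to ours, and the best guarantee we know of, is by Rau et al. [13]. One agent runs a single-agent maze solver and all others follow it. Their Theorem 1 bounds the makespan by $k_g+2(n-1)$ on general graphs, where $k_g$ is the solver's time. The term $2(n-1)$ is unavoidable, but $k_g$ does not decrease as agents are added.

For labeled mazes, this paper contributes the following.

1. We replace $k_g$ by $\Phi\cdot2^{O(\log^{3/4}\Phi)}$. On every fixed maze, the average sum-of-fuels also converges to the optimum $D$ as $n\to\infty$ (Theorem 1).
2. For $\Delta\ge3$ and $2+\log_{\Delta-1}m\le D\le m$, we show that every algorithm needs an additive term $\Omega(\Phi/\sqrt{\log\Phi})$ in the worst case. The algorithm of [13] needs $\Omega(m)$, whichever solver it uses (Theorem 2).
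3. We show that $(\sqrt{mD}+\Delta D)^{1+\varepsilon}$ agents suffice for asymptotic equivalence to the full-knowledge strategy, even when the maze grows with $n$ (Corollary 1).

Several ingredients come from earlier work. Handing a role to a blocking agent is from [1,13]. Recursive strips come from distributed breadth-first search (BFS) [3] and single-robot exploration [2], and recursion on depth was used for teams on trees in [6,12]. Treating clusters with many and with few neighbors differently follows spanner constructions [9]. The main new step is a way to run teams in unknown, possibly overlapping regions, in which every obstruction between teams yields progress.

Section 2 states the model. Section 3 presents and analyzes the algorithm. Section 4 gives the lower bound and comparisons, and Section 5 concludes.

## 2 Problem Formulation

We use the model of [13]. The maze is a finite, connected, simple graph $G$ with a start node $s$, which is a leaf, and a goal $g\ne s$. Initially all $n$ agents are on $s$ and one of them is *active*. Whenever the active agent on $s$ departs, the next one becomes active.

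In each synchronous step, an active agent waits or crosses an edge. A node other than $g$ is *occupied* if it holds an active agent. Two active agents may not share such a node (a *vertex conflict*). Nor may one enter it in the step in which another leaves it (a *following conflict*).

Each agent has a unique ID. It senses which incident edges lead to occupied nodes and which, if any, leads to $g$. A *directed cast* along an edge to a node $u\neq g$ reaches the occupant of $u$. If $u$ is unoccupied, it reaches the agents adjacent to $u$. A receiver knows the edge on which a message arrived. Message size is not restricted; in [13], messages carry the solver's whole state.

In [13], agents also have whatever capabilities the solver requires. We fix the capability used by BFS and by Trémaux's algorithm without marks.

**Labeled mazes.** Every node has a unique label, and its edges have fixed port numbers. An agent can read these for the node it occupies, and it knows the port through which it entered.

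On trees, labels can be computed from the ports, and on oriented grids from the agent's own moves. Agents cannot write to the environment.

Let $D$ be the distance from $s$ to $g$ and $\Delta$ the maximum degree. We assume $D\ge2$, since otherwise all agents step directly to $g$. Let $m$ count the edges with an endpoint within distance $4D$ of $s$. Thus $D\le m\le|E(G)|$, and our upper bounds also hold with $|E(G)|$ in place of $m$. The agents do not know $n$, $m$, $D$ or $\Delta$. Put
$$\Phi=\min\{m,\ m/n+\sqrt{mD}+\Delta D\},$$
and note that $\Phi\ge\max\{D,\sqrt m\}$.

The *makespan* is the first time at which all agents are on $g$. The *average sum-of-fuels* is the mean number of edges crossed per agent. We call the makespan minus $2(n-1)$ the *delay*. The optimal full-knowledge strategy has delay $D$, and the algorithm of Rau et al. has delay at most $k_g$ [13].

## 3 Algorithm Design

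Some agents, the *scouts*, map the surroundings of $s$ until they know a shortest route to $g$. The others wait at $s$. Let $o$ be the neighbor of $s$, and let $H$ be the component of $o$ in $G-\{s,g\}$. During the search, scouts stay in $H$, and degrees and distances refer to $H$.

*Steps.* Each step of the search has two parts.

- **Exchange.** Each agent reads the memory of every adjacent agent, together with both port numbers of the connecting edge.
- **Request.** Each agent may request one unoccupied neighbor. Among the agents requesting the same node, exactly one moves there.

Our procedures are correct whichever requester wins.

*Maps.* An agent's *map* contains the nodes it has visited, the edges it has crossed, and the edges that have joined it to adjacent agents. For each node it records the label, the degree and whether $g$ is adjacent. At every exchange, an agent adds its neighbors' maps to its own.

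For a map $K$, let $N_K(v,\rho)$ be the set of nodes within distance $\rho$ of $v$ in $K$. The *volume* $\operatorname{vol}$ of a node set, or of a map, is the sum of the $H$-degrees of its nodes. The *first $k$ nodes from $v$* are the first $k$ in a fixed BFS order of $K$ from $v$. They span a tree rooted at $v$.

A map $K$ containing $v$ *covers* $(v,R)$ if it contains every edge of $H$ with an endpoint at distance less than $R$ from $v$. It then contains all nodes within distance $R$ of $v$, at their true distances. By induction on distance, $K$ covers $(v,R)$ exactly when every node of $N_K(v,R-1)$ has all its edges in $K$. Agents can therefore test this property.

*Planned motion.* Agents that share a map and know which nodes are occupied can all compute the same schedule and execute it without communicating. We use two such schedules, constructed in Lemmas 2 and 3.

- **Relocate** moves the agents onto a prescribed node set. If fewer nodes than agents are prescribed, the set is completed by a fixed rule.
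- **Sweep** keeps each node $v$ occupied for a prescribed number $\omega(v)$ of consecutive steps.

*Running teams side by side.* The procedure **Parallel** receives a set $Y$ of *centers*, disjoint and fully occupied trees $Q_y$ rooted at the centers $y\in Y$, a protocol for each tree, and a duration $\tau$. All agents know this input.

On each node of $Q_y$, it creates a *virtual agent* of team $y$ with initial map $Q_y$. A virtual agent is stored in the memory of the agent on its node, its *carrier*. Agents that carry nothing are *idle*. Virtual agents perceive only virtual agents, so a node with an idle agent looks unoccupied to them. One virtual step takes three steps.

1. The carriers perform the virtual exchange. If adjacent virtual agents belong to different teams $y,y'$, their carriers record the *contact* $\{y,y'\}$, and these two virtual agents never move again. Every other virtual agent may request a node. If the node is really unoccupied, the carrier requests it. If it holds an idle agent, the carrier stores the request.
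2. Each idle agent that reads requests for its node accepts one and takes over that virtual agent.
3. Each carrier whose request was accepted becomes idle.

After $\tau$ virtual steps, one more exchange records contacts. The agents then *rewind*: in $\tau$ steps, they undo their moves of the $\tau$ virtual steps in reverse order, keeping their maps and contact records. Parallel takes $4\tau+1$ steps in total. Virtual agents may themselves run Parallel.

A protocol has *leash* $L$ if an agent requests a move only when its own map places it within distance $L$ of its center.

*The recursive search.* The procedure Explore$(x,k,W,R)$ uses $k$ agents either to cover $(x,R)$ or to find volume $W$ near $x$. It has two further positive integer parameters, $I$ and a degree bound $d$, which recursive calls inherit. With $c$ a sufficiently large absolute constant, set
$$q=2^I,\qquad a=18^I,\qquad b=2^{\lceil I^{3/2}\rceil},\qquad \mu=4cq^3Ia,\qquad \lambda(R)=b\,\mu^{1+\lfloor\log_bR\rfloor}.$$
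Let $\kappa(1)=0$ and $\kappa(k)=k+d$ for $k\ge2$, and define
$$F(k,W,R)=W/k+\kappa(k)R,\qquad T(k,W,R)=\lfloor\lambda(R)F(k,W,R)\rfloor .$$

A call is *valid* if the following hold:

- $W$ and $R$ are positive integers, each at most $q^I$.
- The $k$ agents occupy exactly the nodes of a tree $Q$ rooted at $x$. It has depth at most $2R$ and is their initial map.
- Either $k=1$, or all degrees in $H$ are at most $d$.

In Algorithm 1, $K$ is the common map. Relocate and Sweep use its BFS tree from $x$. To **Pool**, the agents relocate onto $Q$ and wait $k$ steps. The first exchange reveals all edges between them, and the others spread all maps and contact records through $Q$. The resulting map becomes $K$.

Explore obeys the leash $2R$ by definition. Under interference from other teams, an instruction may be undefined or impossible, and the agent then stays put.

**Algorithm 1: Explore$(x,k,W,R)$**

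```
 1  K ← Q. Stop if vol(K) ≥ W, here and after every Pool.
 2  if R ≤ ab then
 3      for j = 0,…,R−1: Probe the nodes at distance j from x; Pool
 4  else
 5      r ← ⌊R/(ab)⌋
 6      for each strip j = 0,…,⌈R/r⌉−1
 7          S ← the nodes at distance jr from x
 8          for each scale i = 0,…,I−1
 9              ρ ← 18^i·r;  U ← {u ∈ S : K does not cover (u,r)}
10              X ← a maximal subset of U with pairwise K-distances > 2ρ
11              fix the core C_y ← N_K(y,ρ) of every y ∈ X
12              Γ ← the edgeless graph on X; all y ∈ X are pending
13              repeat q times
14                  color the pending centers with q colors, properly in Γ
15                  for each nonempty color class Y
16                      Trial(Y); Pool; add the recorded contacts to Γ
17                  a center stops being pending if it had no contact
                    in its trial, or if it has at least q neighbors in Γ
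```

*Probe (line 3).* Run Sweep with $\omega(v)=\max\{1,\deg v\}$ on the nodes to be probed and $\omega(v)=1$ elsewhere. After each sweep step, insert two steps. In them, the occupant of each node being probed tests that node's next port. If the neighbor is occupied, the exchange reveals the edge. Otherwise the occupant requests the neighbor and, if it wins, steps back. If it loses, it learns the edge from the winner in the next exchange. The winner can always step back, because its old node was occupied when the requests were made and so was not entered.

*Trial (line 16).* Let $W'=q^{i+1}$ and $R'=3\rho$.

- If $|Y|\le k$, let $k'=\min\{\lfloor k/|Y|\rfloor,\lceil q^i/d\rceil\}$. Relocate so that the first $k'$ nodes from $y$ in each core $C_y$, $y\in Y$, are occupied. Run Parallel with the protocols Explore$(y,k',W',R')$ and $\tau=T(k',W',R')$.
- If $|Y|>k$, let $\tau=T(1,W',R')$. Run Sweep with $\omega=\tau$ on $Y$ and $\omega=1$ elsewhere, pausing after every $\tau$-th step. Each $y\in Y$ is occupied at some pause; assign it to the first such pause. At each pause, run Parallel for $\tau$ virtual steps with the protocols Explore$(y,1,W',R')$ of the assigned centers.

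*The main loop.* Algorithm 2 tries increasing budgets $B$. Between iterations, the scouts share a map $K$ and occupy its first nodes from $o$.

**Algorithm 2: Maze traversal**

```
 1  the first agent moves to o and becomes a scout; K ← {o}
 2  for each epoch e = 1,2,…
 3      B ← 2^e;  I ← ⌈√(2e)⌉
 4      for R = 2,4,…,B
 5          for ℓ = 1,2,4,…,B/R
 6              if |N_K(o,2R)| ≥ ℓ then
 7                  Recruit until there are at least ℓ scouts or s is empty
 8                  k ← min{ℓ, number of scouts};  d ← B/R
 9                  run Parallel for T(k,kB,R) virtual steps with one team,
                    Explore(o,k,kB,R), on the first k nodes from o
10                  merge all maps into K; Relocate onto the first nodes from o
11                  if K has a node adjacent to g, and K covers
                    (o, dist_K(o,w)) for the nearest such node w, then Exit
```

*Recruit (line 7).* Let $v$ be the next node in BFS order. It has depth at most $2R$, and all its ancestors are occupied. The occupant of $o$ gives the agent on $s$ the common state and an entry time. The scouts on the path from $o$ to $v$ then advance by one edge, one after another, deepest first. The agent on $s$ enters $o$ and senses whether $s$ is still occupied. After $2R$ more exchanges, all scouts know the answer. Each recruit thus costs $O(R)$ steps, and line 8 gives $k=\min\{\ell,n\}$.

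*Exit (line 11).* The occupant of $o$ gives the agent on $s$, if there is one, a departure time and the route to $g$ along the BFS tree through $w$. The scouts attach one imaginary leaf per scout to $w$ and relocate onto these leaves. A move to such a leaf is executed as a move to $g$. Afterwards, the remaining agents follow the route without stopping. Each hands the route to its successor while on $o$, and the successor departs two steps after it.

### 3.1 Mathematical Analysis

We verify the basic procedures first, then Explore, and finally the makespan.

**Lemma 1.** *An exchange and a request can be carried out in one time step with two messaging rounds. They cause no vertex or following conflict.*

*Proof.* In the first round, each agent casts its memory and the port number along every edge to an occupied neighbor. In the second, each requester casts its ID toward the requested node. That node is unoccupied, so all its requesters hear each other through it, and the one with the smallest ID moves. Every node entered was unoccupied at the start of the step and is entered by only one agent. ∎

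The next lemma adapts the schedule of Yu and LaValle [14] so that it also avoids following conflicts.

**Lemma 2 (Relocate).** *Let $A$ and $A'$ be sets of $k$ nodes in a rooted tree of depth at most $h$. Agents on $A$ can move onto $A'$ along the tree in at most $2(h+k)$ steps, with every request uncontested. A leaf in $A'\setminus A$ is entered once and never left.*

*Proof.* Each edge splits the tree in two. Direct it away from a side that has at least as many nodes of $A$ as of $A'$, and give it a flow equal to the surplus. At every node, outflow minus inflow then equals $\mathbf 1_A-\mathbf 1_{A'}$.

We first move the agents one at a time. While some flow is positive, choose a node $z$ with positive inflow and no outflow. Then $z\in A'\setminus A$, and its inflow is $1$. Walk backward from $z$ along edges of positive flow until the first node $y\in A$. This is possible because a node outside $A$ with positive outflow has positive inflow.

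Send the agent on $y$ to $z$, reduce the flow on this path by one, and delete $y$ from $A$ and $z$ from $A'$. The balance equation is preserved, and no flow touches $z$ any more. The path contains no other agent: it avoids the rest of $A$, and agents delivered earlier are on nodes without flow. After at most $k$ such trips the flow vanishes, so the remaining sets are equal.

We now overlap the trips. Choose an integer function $\varphi$ on the tree with minimum $0$ and $\varphi(v)=\varphi(u)+1$ for every directed edge $u\to v$. Then $\varphi\le2h$. Let trip $j=0,1,\dots$ cross its edge $u\to v$ in step $2j+\varphi(v)$.

Trip $j$ can enter $v$ only in step $2j+\varphi(v)$ and leave it only in the next step. Hence the arrivals and departures at each node occur in distinct steps, in the same order as in the sequential execution. Every move is therefore an uncontested move to an unoccupied node. The last occurs by step $2(k-1)+2h$. A leaf in $A'\setminus A$ has inflow $1$ and no outflow, which gives the last claim. ∎

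**Lemma 3 (Sweep).** *Let $k$ agents occupy known nodes of a rooted tree with depth at most $h$ and maximum degree at most $\delta$. Let $\omega$ be positive integer node weights with sum $P$ and maximum $\omega^*$. There is a schedule of $O(P/k+\omega^*+\delta+h+k)$ steps in which every node $v$ is occupied at the end of $\omega(v)$ consecutive steps.*

*Proof.* Let $\sigma=P/k$. While the remaining tree has weight at least $\sigma$, choose a deepest node whose remaining subtree has weight at least $\sigma$. Detach this subtree as a *part*, and call the node its *hub*. A nonempty remainder forms a last part, with the root as its hub. Deleting the hub splits a part into *branches*, each of weight less than $\sigma$.

Give the part with hub $v$ and weight $P_v$ a total of $k_v=\max\{1,\lfloor P_v/\sigma\rfloor\}$ *walkers*. Then $P_v/k_v\le2\sigma$. Also $\sum k_v\le k$, because if there is a remainder, the other parts weigh less than $k\sigma$ and receive at most $k-1$ walkers.

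Relocate onto the hubs and wait $\omega^*$ steps. In each part, sort the branches by nonincreasing weight and group them into batches of $k_v$. Relocate onto the roots of the branches in all first batches.

The parts now work simultaneously. Within a batch, each walker tours its branch depth-first, waits $\omega(u)$ steps once on each node $u$, and returns to the branch root. This takes at most three times the weight of the branch. The walkers needed for the next batch then pass through the hub one at a time, using two steps each.

The heaviest branch of a batch weighs no more than the average branch of the preceding batch. So the heaviest weights of all batches sum to at most $\sigma+P_v/k_v\le3\sigma$. Each part thus finishes within $9\sigma+2\delta$ steps.

Walkers never obstruct each other, since the parts are disjoint. If a walker's next node holds an agent that is not a walker, neither moves and the two swap roles. Lemma 2 bounds the two relocations. ∎

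**Lemma 4 (Parallel).** *Suppose that all trees $Q_y$ have depth at most $L$ and all protocols have leash $L$. Then:*

1. *Parallel ends with every agent on its initial node.*
2. *Every node that an agent enters or leaves is within distance $L+1$ of a center in that agent's map. The two centers of a contact are within distance $2L+3$ in the union of the maps.*
3. *A team without contacts performs $\tau$ steps of an execution that is possible when it is alone in $H$. Its maps are contained in the union of the agents' maps.*

*Proof.* (1) In each step, the movers leave distinct nodes, and nobody enters these nodes. The reversed moves are therefore uncontested requests for unoccupied nodes. By induction, rewinding restores all earlier positions.

(2) A virtual agent learns only by moving and by exchanging with its neighbors. In both cases its current carrier learns the same facts, so the carrier's map contains the virtual agent's map. By the leash, the latter always places the virtual agent within distance $L+1$ of its center. Only carriers move before rewinding, and rewinding retraces their moves. This proves the first claim. At a contact, two such paths are joined by a known edge, which proves the second.

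(3) A member of a team without contacts sees exactly the neighbors it would see if the team were alone. It never loses a request to another team, because the winner would be adjacent to it at the next virtual exchange or at the final one. Hence exactly one of the team's requesters of each node moves there. The claim about maps follows from the proof of (2). ∎

**Lemma 5.** *Let a call Explore$(x,k,W,R)$ be valid, and let its agents be alone in $H$. They stop within $T(k,W,R)$ steps with a common map $K$ whose nodes all lie in $N_K(x,2R)$. Moreover, $\operatorname{vol}(K)\ge W$ or $K$ covers $(x,R)$.*

*Proof.* We use induction on $R$. Write $F=F(k,W,R)$ and $\kappa=\kappa(k)$. In the recursive case,
$$R'=3\rho\le ar/6\quad\text{and}\quad ar\le R/b, \tag{1}$$
so the induction hypothesis applies to valid recursive calls.

*Range.* Initially all nodes of $K$ lie in $N_K(x,2R)$. Relocate and Sweep stay inside $K$, and probes reach distance at most $R$. During Parallel, Lemma 4(2) with $L=6\rho$ places every moving agent within $6\rho+1$ of a center in its own map. That center is at distance at most $R-1$ from $x$, and $6\rho\le R$ by (1). Thus the range claim is preserved, and the leash of the present call never blocks a move.

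*Basic costs.* Every schedule is planned on a connected map of volume less than $W$, which has at most $W$ nodes. If $k=1$, the depth of its BFS tree and all degrees are at most $W=F$. If $k\ge2$, the depth is at most $2R$ and the degrees are at most $d$. In both cases, Relocate and Pool take $O(F)$ steps, and Sweep takes $O(F+P/k+\omega^*)$ steps.

*The case $R\le ab$.* Probing layer $j$ extends a map covering $(x,j)$ to one covering $(x,j+1)$. Here $P\le2W$ and $\omega^*\le F$, so a layer takes at most $cF$ steps. The total is at most $cabF\le\lambda(R)F$.

*Correctness for $R>ab$.* Suppose that $K$ covers $(x,jr)$ when strip $j$ begins, so that $S$ is known. We claim that after $i$ scales, for $0\le i\le I$,
$$\text{every }u\in S\text{ such that }K\text{ does not cover }(u,r)\text{ satisfies }\operatorname{vol}N_K(u,18^ir)\ge q^i. \tag{2}$$
For $i=0$ this holds because such a node has positive degree. Assume (2) at the start of scale $i$. The cores are then disjoint, and each has volume at least $q^i$.

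The recursive calls are valid. We have $W'\le q^I$ and $R'\le R$. If a team has $k'\ge2$ members, then $k\ge2$, so all degrees are at most $d$ and every core has at least $\lceil q^i/d\rceil\ge k'$ nodes. Each team starts on a tree of depth at most $\rho\le2R'$.

A pending center has fewer than $q$ neighbors in $\Gamma$, so the coloring in line 14 can be found greedily. Centers in the same trial are nonadjacent in $\Gamma$. Hence, in every repetition, each pending center either has no contact or gains a new neighbor. After $q$ repetitions no center is pending.

Now let $u\in S$ be such that $(u,r)$ is still not covered. By maximality of $X$, some $y\in X$ is within $K$-distance $2\rho$ of $u$. There are two cases.

- *The center $y$ had a trial without contacts.* By Lemma 4(3) and the induction hypothesis, $K$ covers $(y,3\rho)$ or $\operatorname{vol}N_K(y,6\rho)\ge q^{i+1}$. The first alternative would imply that $K$ covers $(u,r)$, since $r\le\rho$. So $\operatorname{vol}N_K(u,8\rho)\ge q^{i+1}$.
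- *The center $y$ has at least $q$ neighbors in $\Gamma$.* By Lemma 4(2), each of them is within $K$-distance $12\rho+3\le15\rho$ of $y$. Their disjoint cores lie in $N_K(u,18\rho)$ and have total volume at least $q^{i+1}$.

This proves (2) for $i+1$. Since $q^I\ge W$, after the last scale either the call has stopped or $K$ covers $(u,r)$ for all $u\in S$. Every node whose distance from $x$ lies in $[jr,(j+1)r)$ is at distance less than $r$ from $S$. So in the second case $K$ covers $(x,(j+1)r)$. Induction over the strips gives correctness.

*Time for $R>ab$.* Let $\lambda'=\lambda(R)/\mu$. Then $\lambda'\ge b$, and $\lambda'\ge\lambda(R')$ by (1). We show that one trial and its Pool take at most
$$c\left(F+\lambda'\left(\frac{|Y|W'}{k}+q\kappa R'\right)\right) \tag{3}$$
steps.

Suppose $|Y|\le k$. If $k'=\lfloor k/|Y|\rfloor$, then $W'/k'\le2|Y|W'/k$. Otherwise $k\ge2$ and $k'=\lceil q^i/d\rceil$, so $W'/k'\le qd\le q\kappa R'$. Since $\kappa(k')\le\kappa$, we get $\tau\le2\lambda'(|Y|W'/k+q\kappa R')$. The trial and its Pool take $O(F+\tau)$ steps.

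Suppose $|Y|>k$. Then $\tau\le\lambda'W'$, $P\le W+|Y|\tau$ and $\omega^*=\tau\le|Y|\tau/k$. The sweep takes $O(F+\lambda'|Y|W'/k)$ steps. A pause of $4\tau+1$ steps after every $\tau$ steps multiplies this by at most $6$.

All hidden constants so far are absolute, so (3) holds for a suitable absolute $c$.

It remains to sum (3). Fix a scale $i$. A node $v$ can lie in a core of strip $j$ only if $|\operatorname{dist}(x,v)-jr|\le18^ir$. This holds for at most $2\cdot18^i+1\le a$ strips, and $v$ lies in at most one core per strip. All cores belong to the last common map of volume less than $W$. Therefore
$$\sum_{\text{strips}}|X|\,q^i\le aW .$$
There are at most $2ab$ strips, and $\sum_{\text{strips}}R'\le ar\lceil R/r\rceil\le2aR$. Each scale of each strip has at most $q^2$ trials, each with $|Y|\le|X|$. The total time is thus at most
$$cq^2I\left(2abF+\lambda'\left(\frac{qaW}{k}+2qa\kappa R\right)\right)\le2cq^3Ia\,(b+\lambda')F\le\mu\lambda'F=\lambda(R)F.$$
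Since the number of steps is an integer, it is at most $T(k,W,R)$. ∎

**Theorem 1.** *In every labeled maze with $D\ge2$ and for every $n\ge1$, Algorithm 2 brings all agents to the goal without conflicts, with makespan at most*
$$2(n-1)+\Phi\cdot2^{O(\log^{3/4}\Phi)} .$$
*All but at most $2\Phi$ agents follow a shortest path, and the average sum-of-fuels is at most $D+\Phi^2\,2^{O(\log^{3/4}\Phi)}/n$.*

*Proof.* *Safety.* The search is conflict-free by Lemma 1. A call in line 9 may be invalid because $d$ is too small. Lemma 4(1) and (2) hold regardless, so the scouts return to their connected formation with correct maps. Recruit moves one agent at a time to an unoccupied node. In Exit, the scouts follow Lemma 2, and the other agents follow a simple path two steps apart.

*Termination.* Let $R^*$ be the power of two with $D\le R^*<2D$. The nearest node adjacent to $g$ is at distance $D-2$ from $o$. Hence the test in line 11 succeeds once $K$ covers $(o,R^*)$. Conversely, when the test succeeds, $K$ contains all nodes within distance $\operatorname{dist}_K(o,w)$ of $o$ at their true distances. So the route through $w$ is a shortest one.

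All nodes within distance $2R^*$ of $o$ are within distance $4D$ of $s$, so their total volume is at most $2m$. Consider the first epoch with $B>2\Phi$. It satisfies $R^*<B\le4\Phi$. We show that Exit starts in this epoch at the latest.

If $\Phi=m$, consider the call with $R=R^*$ and $\ell=1$. It is valid because $k=1$ and $kB\le B^2\le q^I$. It cannot find volume $B>2m$, so by Lemmas 4(3) and 5 it covers $(o,R^*)$.

Otherwise $B>2(m/n+\sqrt{mD}+\Delta D)$, which gives
$$B/R^*\ge\Delta,\qquad nB>2m,\qquad B^2/R^*>2m .$$
By the first inequality and $kB\le q^I$, all executed calls of this epoch with $R=R^*$ are valid. The call with $\ell=1$ is executed.

Suppose that the call for some $\ell$ is executed and does not cover $(o,R^*)$. By Lemmas 4(3) and 5,
$$kB\le\operatorname{vol}N_K(o,2R^*)\le2m .$$
Thus $k<n$, which implies $k=\ell$, and also $\ell<B/R^*$. Moreover,
$$|N_K(o,2R^*)|\ge\ell B/\Delta\ge\ell R^*\ge2\ell ,$$
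so the call for $2\ell$ is executed as well. There are finitely many values of $\ell$, so one of these calls covers $(o,R^*)$.

*Makespan.* In epoch $e$ there are at most $B/2$ scouts. Line 7 takes $O(\ell R)=O(B)$ steps. Line 10 takes $O(B)$ steps, because the old and new formations are connected sets containing $o$, so only the top $B$ levels of the BFS tree are needed. In line 9,
$$F(k,kB,R)\le B+(B/R+B/R)R=3B .$$
Furthermore, $\mu=2^{O(I)}$ and $\log_bR\le\sqrt I$, so
$$\lambda(R)=2^{O(I^{3/2})}=2^{O(e^{3/4})}.$$
An epoch has at most $e^2$ iterations and therefore lasts at most $2^{e+O(e^{3/4})}$ steps. Summing over the epochs with $B\le4\Phi$, the search lasts at most $\Phi\,2^{O(\log^{3/4}\Phi)}$ steps.

By Lemma 4(2), $K$ has depth at most $2B+1$. By Lemma 2, all scouts reach $g$ within $O(B)$ further steps. The other agents then need at most $D+2(n-1)$ steps, and $D\le\Phi$.

*Fuel.* There are at most $B/2\le2\Phi$ scouts, and each moves for at most $\Phi\,2^{O(\log^{3/4}\Phi)}$ steps. Every other agent crosses exactly $D$ edges. ∎

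### 3.2 Time and Space Complexity Analysis

*Space.* Count a label, port number, degree or ID as one word. At most $2\Phi$ scouts move for $\Phi^{1+o(1)}$ steps, so every map has at most $\Phi^{2+o(1)}$ nodes. An agent stores at most one virtual agent per recursion level, and by (1) there are $O(\log^{1/4}\Phi)$ levels. Memory and message size are therefore polynomial in $\Phi$.

*Time.* All schedules are computed by BFS, sorting and the greedy procedures above. Local computation per step is thus polynomial in $\Phi$ and $\Delta$. A step uses only two messaging rounds, so the algorithm never relies on instantaneous relaying across the swarm.

## 4 Results

We now compare Theorem 1 with the best possible algorithm, with the algorithm of [13], and with the full-knowledge strategy. The comparison is analytic. The hard instances repeatedly hide the way forward behind one of many leaves, a familiar device in exploration lower bounds (see [8]). The term $\sqrt{mD}$ arises because agents enter each piece one at a time.

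**Theorem 2.** *Let $n\ge1$, $\Delta\ge3$, $D$ and $m$ be integers with $2+\log_{\Delta-1}m\le D\le m$, and define $\Phi$ from them as above. Consider the labeled trees with at most $m$ edges, maximum degree at most $\Delta$, and goal at distance between $2$ and $D$.*

1. *Every algorithm has expected delay $\Omega(\Phi/\sqrt{\log\Phi})$ on one of these trees. This holds even with randomization, global communication and knowledge of the parameters.*
2. *The algorithm of [13], with any solver, has expected delay at least $m/16$ on one of these trees.*

*Proof.* Take copies $Z_1,\dots,Z_p$ of a rooted tree with $z$ leaves. Choose a leaf $w_j$ of each $Z_j$ independently and uniformly, and put $w_0=s$. Join $w_{j-1}$ to the root of $Z_j$, and join $w_p$ to $g$. Labels and ports are fixed in advance, and the additional edge at $w_j$ receives the last port.

Let $t_j$ be the first time at which an agent is on $w_j$. We may assume that these times are almost surely finite. All agents pass through $w_p$, and different agents occupy it at times at least two apart. Hence the delay is at least $t_p+1$.

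Condition on the algorithm's random bits and on $w_1,\dots,w_{j-1}$. A message sent toward an unvisited node of a tree reaches no other agent. So, until an agent steps on $w_j$, the execution coincides with the execution on the tree cut off after $Z_j$. The latter does not depend on $w_j$.

In the $\theta$ steps after $t_{j-1}$ in that execution, at most $\min\{n,\theta\}$ agents enter $Z_j$. They visit at most $\theta\min\{n,\theta\}$ leaves. If this number is at most $z/2$, then $t_j-t_{j-1}\ge\theta+1$ with probability at least $1/2$. Taking the largest such integer $\theta\ge0$ and summing over $j$ gives
$$\mathbb E[t_p]\ge\frac p2\max\left\{\frac z{2n},\sqrt{\frac z2}\right\}. \tag{4}$$
If $Z_j$ is a star, at most $\theta$ leaves are visited, because every visit starts from the root. The same argument then gives
$$\mathbb E[t_p]\ge pz/4. \tag{5}$$

*Balanced trees.* Let $\Lambda=1+\lceil\log_{\Delta-1}m\rceil$, so that $2\le\Lambda\le D-1$. Put
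$$p=\left\lfloor\frac{D-1}{\Lambda}\right\rfloor\ge\frac D{2\Lambda},\qquad z=\left\lfloor\frac m{2p}\right\rfloor\ge\frac m{4p}.$$
Build the rooted tree by dividing its $z$ leaves as evenly as possible among $\min\{z,\Delta-1\}$ children and recursing until single leaves remain. It has at most $2z-2$ edges and depth at most $\Lambda-1$. The maze then has at most $1+p(2z-1)\le m$ edges, degree at most $\Delta$, and goal distance at most $1+p\Lambda\le D$. By (4),
$$\mathbb E[t_p]\ge\max\left\{\frac m{16n},\ \frac18\sqrt{\frac{mD}{\Lambda}}\right\}. \tag{6}$$

*Stars.* Put $p=\lfloor(D-1)/2\rfloor\ge D/4$ and $z=\min\{\Delta-1,\lfloor(m-1)/p\rfloor-1\}$. The maze has $1+p(z+1)\le m$ edges, degree at most $\Delta$, and goal distance $1+2p\le D$. Since $\lfloor(m-1)/p\rfloor\ge2$, we have $z\ge\min\{2\Delta/3,\ m/(3p)\}$. By (5),
$$\mathbb E[t_p]\ge\min\{\Delta D,m\}/24. \tag{7}$$

Now $\Phi\le m/n+\sqrt{mD}+\min\{\Delta D,m\}$, and $\Lambda=O(\log\Phi)$ because $\Phi\ge\sqrt m$. The larger of (6) and (7) proves the first claim.

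In the algorithm of [13], every first visit to a node is made by the head, and the head follows the solver's trajectory until it is adjacent to $g$ [13, Lemmas 1 and 2]. Its value of $t_p$ is therefore that of a single agent. Applying (6) with $n=1$ proves the second claim. ∎

For example, take bounded degree, $D=\Theta(m^\alpha)$ with $0<\alpha<1$, and $n\ge m^{(1-\alpha)/2}$. The optimal worst-case delay is then $m^{(1+\alpha)/2\pm o(1)}$, and Algorithm 2 attains it. The algorithm of [13] needs $\Omega(m)$. For an $l\times l$ grid maze with $D=O(l)$ and $n\ge\sqrt l$, Theorem 1 gives delay at most $l^{3/2+o(1)}$, whereas the guarantee with Trémaux's algorithm is $O(l^2)$.

Theorem 2 of [13] states that, on a fixed maze and with a complete solver, the ratio of the makespan to the full-knowledge makespan tends to $1$. The following version lets the maze grow.

**Corollary 1.** *Fix $\varepsilon>0$ and let $\Psi=\min\{m,\sqrt{mD}+\Delta D\}$. Along every sequence of labeled mazes and group sizes with $n\to\infty$ and $n\ge\Psi^{1+\varepsilon}$, the ratio of the makespan of Algorithm 2 to the full-knowledge makespan tends to $1$.*

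*In the parameter range of Theorem 2, the worst-case ratio of every algorithm tends to infinity if $\Psi\to\infty$ and $n+D\le\Psi^{1-\varepsilon}$. For the algorithm of [13], it does so whenever $n+D=o(m)$.*

*Proof.* The full-knowledge makespan is $D+2(n-1)$. If $n\ge\Psi$, then $m/n\le\Psi$ because $\Psi\ge\sqrt m$. Hence $\Phi\le2\Psi\le2n^{1/(1+\varepsilon)}$, and Theorem 1 gives delay $o(n)$. The other claims follow from Theorem 2 and $\Phi\ge\Psi$. ∎

*Remark.* A solver may happen to be fast on a particular maze. For a deterministic solver that leaves no marks, this advantage can be kept up to a constant factor. Let $E_e=\lceil2^{e+Ce^{3/4}}\rceil$ bound the duration of epoch $e$. After that epoch, use Parallel to run the solver afresh for $E_e$ steps as one virtual agent starting on $o$, replacing its visits to $s$ by waiting. Then perform line 10. If the solver reached a node adjacent to $g$, stop it there and Exit through that node, at an extra cost of $O(E_e)$. Since $E_e$ grows geometrically with bounded ratios, this variant has delay $O(\min\{k_g,\ \Phi\,2^{O(\log^{3/4}\Phi)}\})$. Its route need not be shortest.

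## 5 Conclusion

In labeled mazes, a swarm with local communication can search in parallel without collisions and still leave at the optimal rate. The single-agent term in the makespan bound of [13] can be replaced by $\Phi^{1+o(1)}$. In the range of Theorem 2, neither global communication nor randomization improves this by more than a subpolynomial factor in the worst case.

The result is asymptotic. Its constants are large, and we do not claim an advantage on mazes of the sizes simulated in [13]. It also requires node labels, which the random-walk variant of [13] does not. It remains open whether the overhead can be made polylogarithmic, and what the optimal delay is in unlabeled mazes with cycles.
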